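# Which Gaussian Processes Are Hidden Markov Chains? Nonlinear HMC vs. RNN from a Spectral Viewpoint

Claude

*Autonomous unpublished manuscript*

**Abstract.** Desbouvries, Petetin and Salaün compared Hidden Markov Chains (HMC) and Recurrent Neural Networks (RNN) by asking which stationary Gaussian processes each can generate. Their answer covers linear Gaussian models. We solve the problem for nonlinear, non-Gaussian models. Let $\varepsilon_n$ be the $L^1$ error of the best approximation *from below* of the spectral density by a trigonometric polynomial of degree $n$. A stationary Gaussian process is the output of an HMC with countably many states, or with a continuous transition density, if and only if its spectral density is continuous and positive and $\sum_n\varepsilon_n<\infty$. One latent dimension then suffices. We also determine all stationary Gaussian processes that are functions of a Harris recurrent chain. By contrast, an RNN built from continuous maps only realizes covariance series of finite Hankel rank, whatever its dimension.

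## I. Introduction

Let $x=(x_t)_{t\in\mathbb Z}$ be a real, centered, stationary Gaussian process with covariance series $r_k=\mathbb E[x_0x_k]$ and $r_0>0$. A generative model *realizes* $x$ if its output has exactly the law of $x$. The set of processes that a family of models realizes is a measure of its expressivity.

### A. Realization problem

*1) Linear models.* Desbouvries, Petetin and Salaün [1] embed HMC and RNN in a generative unified model (GUM), and assume that all transitions are linear and Gaussian. The relevant object is then the Hankel matrix $\mathcal R_\infty=(r_{i+j-1})_{i,j\ge1}$. A linear GUM of dimension $n$ realizes the covariance series of Hankel rank at most $n$, and a linear HMC of the same dimension realizes only some of them. This leaves open which limitations come from the structure of the models and which come from linearity.

*2) Nonlinear models.* Every process is a function of the Markov chain formed by its own past, so the latent chain must be restricted. The classical requirements are a countable state space or Harris recurrence.

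For discrete alphabets, sufficient conditions are due to Lalley [2], Berbee [3], and Comets, Fernández and Ferrari [4]. They bound the influence of the remote past uniformly. This is impossible for a Gaussian process of infinite memory, whose conditional mean is unbounded in each remote observation that it involves. In the other direction, Berbee and Bradley [5] built a process with very strong mixing properties that is not a function of a Harris chain.

For Gaussian processes, spectral criteria are known for absolute regularity [6] and for the summability of canonical correlations [7], [8]. The static problem of making two Gaussian variables independent given a discrete one is studied in [9], [10]. Feng and Meng [11] compare deterministic and stochastic states for the approximate generation of finite-alphabet sources. We know of no earlier necessary and sufficient condition for a Gaussian process to be an HMC, or a function of a Harris chain.

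### B. Goal of this paper

We give both conditions (Theorems 1 and 2). Once linearity is dropped, an HMC of dimension one realizes every Gaussian process that a nondegenerate GUM of any dimension realizes. The Hankel rank no longer limits the HMC, but it still limits the RNN (Proposition 4). The criterion that replaces the rank is one-sided: a narrow notch in the spectrum costs more than a peak of the same shape.

The proofs borrow Nummelin splitting [12], the path switching of Karlin and McGregor [13], Talagrand's inequality [14] and the Fortuin–Kasteleyn–Edwards–Sokal expansion [15]. Section II defines the models and Section III collects the known results that we use. Section IV contains the theorems, and the Appendix proves the three propositions on which they rest.

## II. Latent data models beyond the linear case

### A. Markovian models

A GUM consists of a standard Borel latent space, an emission kernel $p(\mathrm dx_t|h_t)$ and a transition kernel $p(\mathrm dh_{t+1}|h_t,x_t)$. It is an HMC if the transition does not depend on $x_t$. As in [1], the chain $(h_t,x_t)$ is taken stationary.

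We call a GUM *nondegenerate* if there are a probability measure $\nu$ and a measurable function $a\ge0$ such that
$$p(\cdot\,|h,x)\ge a(h,x)\,\nu(\cdot),\qquad \mathbb E\,a(h_0,x_0)>0.\tag{1}$$
This holds whenever the latent space is countable. It also holds whenever the latent space is $\mathbb R^n$ and the transition has a jointly continuous density. The emission is arbitrary in both cases.

We say that $x$ has a *Harris representation* if $x_t$ is a fixed measurable function of $s_t$, where $(s_t)$ is a stationary Harris recurrent chain on a standard Borel space.

### B. RNN architectures

An RNN of dimension $n$ starts from a fixed $h_0\in\mathbb R^n$, draws $x_t\sim p(\cdot|h_t)$, and sets $h_{t+1}=\Psi(h_t,x_t)$. We only assume that $\Psi$ is continuous and that $h\mapsto p(\cdot|h)$ is weakly continuous. This covers LSTM and GRU cells of any depth. The RNN realizes $x$ if its output has the law of $(x_t)_{t\ge0}$.

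### C. Regenerative processes

An $\mathbb R^d$-valued process $Y$ is *regenerative* if it carries marks $\xi_t\in\{0,1\}$ such that:

- $(Y_t,\xi_t)$ is stationary and ergodic, and $\lambda=\mathbb P(\xi_0=1)>0$;
- given $\xi_0=1$, the families $(Y_t,\xi_t)_{t\le0}$ and $(Y_t,\xi_t)_{t>0}$ are independent.

A site with $\xi_t=1$ is a *cut*. A *cycle* is the piece of $Y$ from one cut (excluded) to the next (included). Given $\xi_0=1$, the cycles are i.i.d. and their length $T$ has mean $1/\lambda$. Conversely, a cycle law of finite mean length determines a unique stationary process of this kind.

## III. A short review of the tools

We write $m$ for normalized Lebesgue measure on the circle, and $\hat u$ for Fourier coefficients. A spectral density $f$ satisfies $\hat f(k)=r_k$. The letter $C$ denotes constants that may depend on the process and on its representation, but not on the scales being summed over.

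### A. Past and future

Fix $q\ge0$. By the Feldman–Hájek theorem [16], the law of $(x_{\le0},x_{>q})$ is either singular or equivalent to the product of its marginals. In the second case, the canonical correlations satisfy $1>\rho_1\ge\rho_2\ge\cdots$ and $\sum\rho_k^2<\infty$. The mutual information $-\frac12\sum\log(1-\rho_k^2)$ is then finite.

**Theorem A** (Peller and Khrushchev [7], [8]). *If moreover $\sum\rho_k<\infty$, then $x$ has a spectral density $f=|P(e^{i\omega})|^2g(\omega)$, where $P$ is a real polynomial with all its zeros on the unit circle and $\log g$ belongs to the Besov space $B^1_{1,1}$. In particular, $g$ is continuous and positive.*

This is usually stated for purely nondeterministic processes and $q=0$. Here $\rho_1<1$ gives pure nondeterminism, and changing $q$ is a finite rank perturbation. When $q=0$, the bound $\rho_1<1$ forces $1/f\in L^1$ by the Helson–Szegő theorem [8], so $P$ is constant.

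We also recall that an ergodic Gaussian process is weakly mixing, and that a Gaussian process with a spectral density is mixing [17].

### B. Transport inequalities

Let $D$ denote relative entropy, $W_2$ the quadratic Wasserstein distance, and $\mathcal N$ the standard Gaussian law. If $\gamma$ is Gaussian with covariance at most $C_0I$, then in any dimension
$$W_2^2(\mu,\gamma)\le2C_0\,D(\mu\|\gamma),\tag{2}$$
$$D(\mu*\mathcal N\,\|\,\mu'*\mathcal N)\le\tfrac12W_2^2(\mu,\mu').\tag{3}$$
Inequality (2) is Talagrand's [14]. Inequality (3) follows from the joint convexity of $D$.

### C. One-sided approximation

For a real, even, continuous function $u$ on the circle, let
$$\varepsilon_n(u)=\min\Big\{\int(u-p)\,\mathrm dm:\ p\le u,\ p\text{ a trigonometric polynomial of degree}\le n\Big\}.$$
Let $\mathcal B$ be the class of such functions with $\sum_{n\ge0}\varepsilon_n(u)<\infty$. The functional $\varepsilon_n$ is sublinear, is nonincreasing in $n$, and does not change when a constant is added to $u$.

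The Hahn–Banach theorem gives
$$\varepsilon_n(u)=\max_\mu\int u\,\mathrm d(m-\mu),\tag{4}$$
where $\mu$ ranges over the even positive measures with $\hat\mu(k)=\hat m(k)$ for $|k|\le n$.

Let $\|v''\|$ be the total variation of the distributional second derivative of $v$, normalized like the norm of $L^1(m)$. A theorem of Ganelius [18] gives
$$\varepsilon_n(v)\le C\,\|v''\|/(n+1)^2.\tag{5}$$

## IV. Expressivity of nonlinear GUM, HMC and RNN

### A. Expressivity of GUM and HMC

**Theorem 1.** *The following are equivalent.*

1. *$x$ is realized by a nondegenerate GUM.*
2. *$x$ is realized by an HMC with countably many states and Gaussian emissions.*
3. *$x$ is realized by an HMC with $h_t\in\mathbb R$, a $C^\infty$ transition density, and Gaussian emissions whose mean and positive variance are $C^\infty$ functions of $h_t$.*
4. *$x$ has a continuous and positive spectral density $f$, and*
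$$\sum_{n\ge0}\varepsilon_n(f)<\infty.\tag{6}$$

**Theorem 2.** *The process $x$ has a Harris representation if and only if it has a spectral density $|P(e^{i\omega})|^2g(\omega)$, where $P$ is a real polynomial with all its zeros on the unit circle and $g\in\mathcal B$ is positive.*

*Remark 1.* When the optimal polynomial is nonnegative, $\varepsilon_n(f)$ is the least variance of a stationary Gaussian process which, added to an independent moving average of order $n$, gives the law of $x$. Condition (6) asks that these variances be summable. Since $\varepsilon_n(f)\le2\sum_{k>n}|r_k|$, it holds whenever $\sum k|r_k|<\infty$.

Both theorems follow from three propositions, proved in Appendices B, C and D.

**Proposition 1.** *If the law of $(x_{\le0},x_{>q})$ dominates a nonzero product measure, then $\rho_1<1$ and $\sum\rho_k<\infty$.*

**Proposition 2.** *If $x$ has a Harris representation, then the hypothesis of Proposition 1 holds for some $q$. If in addition $x$ has a continuous spectral density $f$, then $f\in\mathcal B$.*

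**Proposition 3.** *If $x$ has a positive spectral density $f\in\mathcal B$, then $x$ is realized by an irreducible HMC with countably many states and Gaussian emissions of positive variance.*

*Proof of Theorem 1.* Statements 2 and 3 each imply 1. Proposition 3 shows that 4 implies 2.

To see that 4 implies 3, index the states of that HMC by $\mathbb Z$, adding unused states if needed. Let $\Pi_{ij}$ be its transition probabilities, and $m_i,v_i$ its emission means and variances. Take a smooth density $\beta$ supported in $[0,1]$. Take a smooth, compactly supported $\chi\ge0$ with $\chi=1$ on $[0,1]$ and $\sum_i\chi(h-3i)=1$. Use the transition density
$$p(h'|h)=\sum_{i,j}\chi(h-3i)\,\Pi_{ij}\,\beta(h'-3j),$$
the emission mean $\sum_i\chi(h-3i)m_i$, and the emission variance $\sum_i\chi(h-3i)v_i$. These sums are locally finite, hence smooth. The interval $[3i,3i+1]$ plays the role of state $i$, so the output law is unchanged.

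Now assume 1. Given $(h_t,x_t)$, let $\xi_t=1$ with probability $a(h_t,x_t)$. Draw $h_{t+1}$ from $\nu$ in that case, and from the residual kernel otherwise. Given $\xi_0=1$, the families $x_{\le0}$ and $x_{>0}$ are independent. By Proposition 1 and Theorem A with $q=0$, the process $x$ has a continuous positive spectral density. In particular it is ergodic.

For the chain $(h_t,x_t,\xi_t)$, consider the states from which the atom $\{\xi=1\}$ is almost surely visited infinitely often. They form an absorbing set, which has positive stationary mass by Poincaré recurrence. The chain restricted to this set is Harris recurrent. Its output law is stationary and absolutely continuous with respect to the ergodic law of $x$, so the two laws coincide. Proposition 2 then gives (6). ∎

*Proof of Theorem 2.* Let $(s_t)$ be a Harris representation. By Propositions 2 and 1 and Theorem A, we have $f=|P|^2g$ with $g$ continuous and positive. Write $x_t=\sum_{i=0}^{N}P_iz_{t-i}$, where $N=\deg P$ and $z$ is obtained by filtering $x$ and has spectral density $g$.

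Both $P$ and its reversal are outer. Hence $x_{\le t}$ and $z_{\le t}$ have the same closed span, and so do $x_{\ge t}$ and $z_{\ge t-N}$. Thus $z_t$ is a function of $x_{\le t}$ and also a function of $x_{\ge t}$. These two families are independent given $s_t$, so $z_t$ is almost surely a function of $s_t$. Proposition 2 applied to $z$ gives $g\in\mathcal B$.

Conversely, realize $z$ by Proposition 3, with latent chain $h$. Then $x_t$ is a function of the Markov chain $s_t=(h_t,z_t,\dots,z_{t-N})$. From any starting point, $h$ visits a given state infinitely often, and $N+1$ steps after a visit $s$ has a fixed law. So $s$ is Harris recurrent. ∎

### B. Expressivity of RNN

For the RNN, nonlinearity does not remove the rank constraint. The argument is the usual one for nonlinear widths [19].

**Proposition 4.** *Let $x$ have a spectral density. If an RNN of dimension $n$ realizes $x$, then $\operatorname{rank}\mathcal R_\infty\le n$. If $\operatorname{rank}\mathcal R_\infty\le n$, then an RNN of dimension $n+1$ realizes $x$.*

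*Proof.* The state $h_t$ is a continuous function of $y=x_{0:t-1}$. The law of the next $k$ outputs is a weakly continuous function of $h_t$. It equals the Gaussian conditional law for almost every $y$, hence for every $y$. So $h_t(y)$ determines the conditional mean $Ay$, where $A$ has the rank of the $k\times t$ section of $\mathcal R_\infty$.

If this rank exceeds $n$, take a subspace of dimension $n+1$ on which $A$ is injective. The Borsuk–Ulam theorem gives a unit vector $y$ in it with $h_t(y)=h_t(-y)$. Then $Ay=0$, a contradiction.

Conversely, take a linear realization of dimension at most $n$ [1] and sample from its Kalman predictor. One more coordinate counts time, and the time-varying gain and innovation variance are interpolated continuously in that coordinate. ∎

**Corollary 1.** *Among Gaussian processes with a continuous positive spectral density, those realized by an RNN of some finite dimension form a strict subset of those realized by a smooth HMC of dimension one.*

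Indeed, finite rank and $r_k\to0$ imply geometric decay, so Remark 1 applies. The second example below gives strictness.

### C. Worked examples

*1) Rank one.* Let $r_k=HF^{k-1}N$ for $k\ge1$, with scalars $H,F,N$ and $|F|<1$. The density $f$ is monotone in $\cos\omega$, with $f(0)=r_0+2HN/(1-F)$ and $f(\pi)=r_0-2HN/(1+F)$. So a smooth scalar HMC realizes $x$ exactly when
$$r_0(F-1)/2<HN<r_0(F+1)/2 .$$
This is the whole interior of the parallelogram drawn in [1]. Linear scalar HMC cover half of it.

*2) Convex covariance series.* Let $(a_k)_{k\ge0}$ be convex and decrease to zero. Assume that $x$ has a spectral density bounded away from zero. Then the statements of Theorem 1 hold under the following exact conditions.

| Covariances for $k\ge1$ | Necessary and sufficient condition |
|---|---|
| $r_k=a_k$ | $\sum a_k<\infty$ |
| $r_k=-a_k$ | $\sum a_k\log k<\infty$ |

In both cases, $f$ is continuous exactly when $\sum a_k<\infty$, which we now assume. Let $\mathsf F_L=\big(\frac{\sin(L\omega/2)}{L\sin(\omega/2)}\big)^2$ and $c_L=L^2(a_{L-1}-2a_L+a_{L+1})\ge0$. Then $a_k=\sum_Lc_L(L-k)_+/L^2$. So $\sum c_L<\infty$, and $f$ equals $\pm\sum c_L\mathsf F_L$ up to a constant. Also $\sum c_L\log L$ and $\sum a_k\log k$ converge together.

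For $n\ge L$ we have $\varepsilon_n(\pm\mathsf F_L)=0$. For $n<L$ we have $\varepsilon_n(\mathsf F_L)\le1/L$ and $\varepsilon_n(-\mathsf F_L)\le C/(n+1)$. The last bound follows from (5), applied to the minorant $-\min(1,\pi^2(n+1)^{-2}\omega^{-2})$ of $-\mathsf F_L$ on $[-\pi,\pi]$. This proves sufficiency in both rows.

For necessity in the second row, take $\mu$ uniform on the $n$-th roots of unity in (4). This gives
$$\varepsilon_{n-1}(f)\ge2\sum_{l\ge1}a_{ln}\ge\frac2n\sum_{k\ge n}a_k ,$$
and we sum over $n$.

For instance, $r_k=(1+|k|)^{-\alpha}$ with $\alpha>0$ is realized by a smooth scalar HMC exactly when $\alpha>1$. It is never realized by an RNN.

*Remark 2.* Take $a_k=1/((k+2)\log^2(k+2))$ and $r_0$ large. The process with $r_k=a_k$ is an HMC with countably many states. The process with $r_k=-a_k$ has no Harris representation. Their Hankel matrices differ only by a sign, so no condition on the singular values of $\mathcal R_\infty$ can replace (6).

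## V. Conclusion

We determined which stationary Gaussian processes are realized by nonlinear HMC, nondegenerate GUM, Harris chains and RNN. The gap between HMC and GUM found in [1] is an effect of linearity. The gap between HMC and RNN is structural: the first is governed by the one-sided condition (6), and the second by the rank of the Hankel matrix. These results concern exact realization of scalar processes. They do not cover deterministic transitions started from a random state, and they say nothing about the cost of learning the models.

## Appendix

### A. Two lemmas on the class $\mathcal B$

If $\Theta\in C^2(\mathbb R)$ and $\Theta''$ has compact support, then
$$\|\Theta(v)''\|\le\big(\|\Theta'\|_\infty+\|\Theta''\|_{L^1(\mathbb R)}\big)\|v''\|.\tag{7}$$
Indeed, for smooth $v$ we have $\Theta(v)''=\Theta'(v)v''+\Theta''(v)v'^2$. If $R$ is the primitive of $|\Theta''|$ that vanishes at $-\infty$, then $\int|\Theta''(v)|v'^2=-\int R(v)v''$. The general case follows by mollification.

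For $u\in\mathcal B$, let $p_k\le u$ be an even polynomial attaining $\delta_k=\varepsilon_{2^k}(u)$. By monotonicity, $\sum2^k\delta_k<\infty$. Bernstein's inequality in $L^1$ gives $\|p_{k+1}''-p_k''\|\le8\cdot4^k\delta_k$. Hence
$$\sum_k2^{-k}\sum_{j\le k}\|p_j''\|<\infty.\tag{8}$$

**Lemma 1.** *An even, continuous, positive function $f$ belongs to $\mathcal B$ if and only if $-1/f$ does.*

*Proof.* Let $u\in\mathcal B$, and let $\Theta$ be nondecreasing and as in (7). Then $\Theta(p_k)\le\Theta(u)$, so (5) and (7) give
$$\varepsilon_{2^k}(\Theta(u))\le C\delta_k+C4^{-k}\|p_k''\|.$$
By (8), $\Theta(u)\in\mathcal B$. On a compact interval not containing $0$, the involution $t\mapsto-1/t$ agrees with such a $\Theta$. ∎

**Lemma 2.** *Every $u\in\mathcal B$ equals $c+\sum_\alpha\phi_\alpha^2$ almost everywhere, with $c\in\mathbb R$ and countably many real even $\phi_\alpha$. These can be chosen so that, for some $s_\alpha>0$ and integers $\ell_\alpha\ge1$,*
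$$\|\phi_\alpha\|_2\le s_\alpha,\qquad\sum_{|j|>n}\hat\phi_\alpha(j)^2\le s_\alpha^2(\ell_\alpha/n)^3\quad(n\ge1),\qquad\sum_\alpha\ell_\alpha s_\alpha^2<\infty.\tag{9}$$

*Proof.* Put $N_k(g)=2^k\|g\|_1+2^{-k}\|g''\|$. The standard interpolation inequality for the first derivative gives $\|g'\|_1+\|g\|_\infty\le CN_k(g)$.

Let $v_k=\max(p_0,\dots,p_k)$. Its kinks are convex, so the negative part of $v_k''$ is at most the sum of the negative parts of the $p_j''$. Second derivatives have total mass zero on the circle, hence $\|v_k''\|\le\sum_{j\le k}\|p_j''\|$. Set $c=\min p_0$, $g_0=p_0-c$ and $g_k=v_k-v_{k-1}$. Then
$$g_k\ge0,\qquad u=c+\sum_kg_k\ \text{ a.e.},\qquad\sum_kN_k(g_k)<\infty,$$
by (8) and the bound $\|g_k\|_1\le\delta_{k-1}$.

Split $g_k$ with a smooth even partition of unity at scale $2^{-k}$. Each piece $a\ge0$ is supported on a set of measure at most $C2^{-k}$. Put $M_a=N_k(a)$. By the Leibniz rule, the $M_a$ of the pieces of $g_k$ sum to at most $CN_k(g_k)$. So $\sum_aM_a<\infty$ over all pieces and all scales.

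Fix a smooth $\theta$ supported in $[1/2,2]$ with $\sum_{j\in\mathbb Z}2^j\theta(2^{-j}t)^2=t$ for $t\ge0$. A piece $a$ is then the sum of the squares of the functions
$$\phi=\sqrt b\;\theta(a/b),\qquad b\in2^{\mathbb Z},\quad b\le CM_a.$$
We have $\|\phi\|_2^2\le Cb2^{-k}$. By (7), $j^2|\hat\phi(j)|\le\|\phi''\|\le Cb^{-1/2}2^kM_a$. The first two bounds of (9) therefore hold with $s^2=Cb2^{-k}$ and $\ell=\lceil2^k(M_a/b)^{2/3}\rceil$. Finally $\ell s^2\le Cb^{1/3}M_a^{2/3}$, whose sum over $b$ is at most $CM_a$. ∎

Applying Cauchy–Schwarz on dyadic ranges of $j$, we also get from (9)
$$\sum_\alpha\Big(\sum_j|\hat\phi_\alpha(j)|\Big)^2\le C\sum_\alpha\ell_\alpha s_\alpha^2<\infty.\tag{10}$$

### B. Proof of Proposition 1

The result is suggested by the formula $\frac12\sum\log\frac{1+\rho_k}{1-\rho_k}$ for the Wyner common information of Gaussian vectors [20]. We need a direct argument, because no information quantity is assumed finite.

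Let the joint law dominate $e^{-K}\nu_-\otimes\nu_+$, where $\nu_\pm$ are probability measures. Each $\nu_\pm$ is at most $e^K$ times the corresponding marginal. So the joint law is not singular to the product of its marginals, which gives $\rho_1<1$ and $\sum\rho_k^2<\infty$.

Project on the first $n$ canonical pairs. Let $F_\pm\le e^K$ be the densities of the images of $\nu_\pm$ with respect to $\mathcal N$. At every pair $(u,v)$ of Lebesgue points of $F_-$ and $F_+$,
$$-K+\log F_-(u)+\log F_+(v)\le\sum_{k\le n}\Big[-\tfrac12\log(1-\rho_k^2)+\frac{\rho_k(u_k+v_k)^2}{4(1+\rho_k)}-\frac{\rho_k(u_k-v_k)^2}{4(1-\rho_k)}\Big].$$
By (2), we can couple $U\sim F_-\mathcal N$, $V\sim F_+\mathcal N$ and $Z\sim\mathcal N$ so that $\mathbb E|U-Z|^2\le2K$ and $\mathbb E|V+Z|^2\le2K$. Then $\mathbb E|U+V|^2\le8K$, and $U-V=2Z+\Delta$ with $\mathbb E|\Delta|^2\le8K$.

Evaluate the inequality at $(U,V)$ and take expectations. The two logarithms on the left have nonnegative means, and $(2Z_k+\Delta_k)^2\ge2Z_k^2-\Delta_k^2$. We obtain
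$$\sum_{k\le n}\rho_k\le10K-\sum_k\log(1-\rho_k^2),$$
uniformly in $n$. ∎

### C. Proof of Proposition 2

We first add noise so that most sites become cuts. We then bound the likelihood from below by a product of local terms. Finally we test this bound on a process that has the same local laws as ours but a different spectrum.

**Step 1: frequent cuts.** The process $x$ is ergodic, hence ergodic under every power of the shift. Conditioning the Harris chain on its cyclic class at time $0$ therefore leaves the law of $x$ unchanged. We do so, and call $\pi$ the law of $s_0$. Along multiples $l$ of the period, the law of $(s_0,s_l)$ tends to $\pi\otimes\pi$ in total variation [12].

Let $\delta=1/100$. For such an $l$ and for $K$ both large enough, the law of $(s_0,s_l)$ restricted to $\{|x_{1:l}|\le K\}$ dominates $k(s,s')\,\pi(\mathrm ds)\pi(\mathrm ds')$, where $0\le k\le1$ and $\iint k\ge1-\delta^2$. The sets
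$$A=\Big\{s:\int k(s,\cdot)\,\mathrm d\pi\ge1-\delta\Big\},\qquad B=\Big\{s:\int k(\cdot,s)\,\mathrm d\pi\ge1-\delta\Big\}$$
have mass at least $1-\delta$.

Put $d=2l$. Use the Markov property and the inequality $ab\ge a+b-1$ on $[0,1]^2$. They show that the law of $(s_0,s_d)$ restricted to $\{|x_{1:d}|\le2K\}$ dominates $(1-2\delta)\,\pi|_A\otimes\pi|_B$. This gives the first assertion of the proposition, with $q=d$.

Assume from now on that $f$ is continuous. Add to $x$ an independent Gaussian white noise of variance $\sigma^2$. Let $Y_t\in\mathbb R^d$ collect the noisy values at times $(t-1)d+1,\dots,td$. Let $\kappa(y)$ be the infimum over $|z|\le2K$ of the $\mathcal N(z,\sigma^2I)$ density at $y$. The law of $(s_0,Y_1,s_d)$ dominates
$$(1-2\delta)\,\pi|_A\otimes\kappa(y)\mathrm dy\otimes\pi|_B .\tag{11}$$
Since $\int\kappa\to1$ as $\sigma\to\infty$, we can fix $\sigma$ so that (11) has mass at least $9/10$.

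Draw conditionally independent marks $\xi_t$. The probability of $\xi_t=1$ is the density of (11) with respect to that law, evaluated at $(s_{(t-1)d},Y_t,s_{td})$. Given $\xi_t=1$, these three variables are independent. The Markov property then shows that $Y$ is regenerative, with ergodicity inherited from the chain $(s_{td})$. Its cycle length satisfies $\mathbb ET\le10/9$. Put
$$\eta_n=\mathbb E\min(T^2/n,\,n),\qquad\text{so that}\qquad\sum_{j\ge0}\eta_{2^j}\le4\,\mathbb ET<\infty.\tag{12}$$

**Step 2: removing long cycles.** Fix a large power of two $n$, and let $\tau=\mathbb P(T>n)$. Then $\tau\le1/9$ and $n\tau\le\eta_n$. Let $\mathsf P$ be the law of $(Y,\xi)$. Let $\mathsf Q$ be the stationary regenerative law whose cycles are conditioned on $T\le n$. Write $\mathsf P_N$ and $\mathsf Q_N$ for the corresponding laws of $Y_{1:N}$.

At most $N$ cycles meet $[1,N]$. Each contributes a factor at most $(1-\tau)^{-1}$ to the likelihood ratio, and the ratio of the cut densities is at most $10/9$. Hence
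$$\mathsf Q_N\le2e^{2\tau N}\,\mathsf P_N.\tag{13}$$
Since $f$ is bounded, (2) gives $W_2^2(\mathsf Q_N,\mathsf P_N)\le C(1+\tau N)$. Restrict an optimal coupling to consecutive windows of length $2n$, and let $N\to\infty$. By stationarity,
$$W_2^2(\mathsf Q_{2n},\mathsf P_{2n})\le C\eta_n.\tag{14}$$

Call a block of $n$ sites *dense* if more than half of its sites are cuts. Let $G$ be the event that $[1,n]$ and $[n+1,2n]$ are both dense.

Under $\mathsf Q$, the number of sites of $[1,n]$ that are not cuts is at most $T^*+\sum_{j=1}^n(T_j-1)$. Here $T^*$ is the size-biased length of the cycle containing site $1$, and the $T_j$ are the i.i.d. lengths of the following cycles. We have $\mathbb E(T_j-1)\le1/9$ and $\mathbb ET^*\le\mathbb ET_j^2\le Cn\eta_n$. Markov's and Chebyshev's inequalities, each at level $n/4$, give
$$\mathsf Q(G^c)\le C\eta_n\le1/2.\tag{15}$$

**Step 3: an entropy bound.** Let $Y'$ be $Y$ plus a standard white noise, and $Y''$ be $Y'$ plus another one. Both remain regenerative with the same marks, under $\mathsf P$ and under $\mathsf Q$.

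Let $\mathsf P'$ be the law of $Y'_{1:2n}$ under $\mathsf P$. Let $F$ and $F_G\le F$ be the densities, with respect to $\mathsf P'$, of its law under $\mathsf Q$ and under $\mathsf Q$ restricted to $G$. Put $\psi(t)=t\log t-t+1$. By (3) and (14), $\int\psi(F)\,\mathrm d\mathsf P'\le C\eta_n$. Moreover
$$\psi(F_G)\le7\psi(F)+2(F-F_G).$$
For $F\ge1/2$, this follows from the convexity of $\psi$ on $[0,F]$. For $F<1/2$, it follows from $\psi(F_G)\le1\le7\psi(1/2)$.

With $z=\mathsf Q(G)$, (15) now gives
$$D\big(z^{-1}F_G\mathsf P'\,\big\|\,\mathsf P'\big)=z^{-1}\Big(\int\psi(F_G)\,\mathrm d\mathsf P'-\psi(z)\Big)\le C\eta_n.$$
By (2), these two laws are at squared distance at most $C\eta_n$ for $W_2$. As $W_2$ is symmetric, (3) bounds the relative entropy *in the opposite direction* once the second noise is added.

To state the outcome, let $p$ and $q$ denote the Lebesgue densities of windows of $Y''$ under $\mathsf P$ and $\mathsf Q$. Let $q_G$ be the density of $Y''_{1:2n}$ under $\mathsf Q$ restricted to $G$. Let $\mathsf H_N$ be the differential entropy of $Y''_{1:N}$ under $\mathsf P$. Since $\log z\ge-C\eta_n$,
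$$\mathbb E_{\mathsf P}\log q_G(Y''_{1:2n})\ge-\mathsf H_{2n}-C\eta_n,\qquad\mathbb E_{\mathsf P}\log q(Y''_{1:n})\le-\mathsf H_n.\tag{16}$$
The second bound is Gibbs' inequality. Both logarithms are integrable, because $q$ and $q_G$ are Gaussian convolutions.

**Step 4: switching.** For consecutive blocks $y^1,\dots,y^k$ of length $n$, we claim that
$$q(y^1,\dots,y^k)\ge\prod_{i=1}^{k-1}q_G(y^i,y^{i+1})\Big/\prod_{i=2}^{k-1}q(y^i).\tag{17}$$
Write $q(y,\xi)$ for the joint density of values and marks on a window. At a cut, it factors into the density up to the cut and the conditional density after it. Let $q_j^*$ be the sum of $q(y^1,\dots,y^j,\xi)$ over the marks $\xi$ whose last block is dense.

Take such a $\xi$, and take marks $\xi'$ on blocks $j$ and $j+1$ that are dense on both. Then $\xi$ and $\xi'$ share a cut in block $j$. Exchange their parts after the first shared cut. This produces marks on blocks $1,\dots,j+1$ with dense last block, together with marks on block $j$.

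The exchange preserves the product of the two densities. It is injective, since it preserves the first shared cut. Therefore
$$q_j^*\;q_G(y^j,y^{j+1})\le q_{j+1}^*\;q(y^j).$$
Since $q_2^*\ge q_G(y^1,y^2)$, (17) follows by induction.

**Step 5: a test process.** Under $\mathsf P$, the scalar process underlying $Y''$ has spectral density $g=f+\sigma^2+2$. Let $\mu$ attain (4) for the function $-1/g$ and the degree $2nd$, and put $\tilde\mu=(g-1)m+\mu$. This measure is positive, and
$$\int g^{-1}\mathrm d\tilde\mu-1=\varepsilon_{2nd}(-1/g).\tag{18}$$
Let $\tilde Y$ be the stationary Gaussian process with spectral measure $\tilde\mu$, grouped into vectors of length $d$. Every window of $2n$ vectors has the same law for $\tilde Y$ as for $Y''$ under $\mathsf P$. Inequality (13) survives the addition of noise. Together with (16) and (17), it gives
$$\mathbb E\log p(\tilde Y_{1:kn})\ge-\log2-2\tau kn-(k-1)(\mathsf H_{2n}+C\eta_n)+(k-2)\mathsf H_n.\tag{19}$$

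On the other hand, $p$ is a Gaussian density. Let $\Sigma$ and $\tilde\Sigma$ be the Toeplitz matrices of size $M=knd$ of $gm$ and $\tilde\mu$. Then
$$\mathbb E\log p(\tilde Y_{1:kn})=-\mathsf H_{kn}-\tfrac12\big(\operatorname{tr}\Sigma^{-1}\tilde\Sigma-M\big).\tag{20}$$
With $e_\omega=M^{-1/2}(e^{ij\omega})_{j=1}^M$,
$$\frac1M\operatorname{tr}\Sigma^{-1}\tilde\Sigma=\int e_\omega^*\Sigma^{-1}e_\omega\,\mathrm d\tilde\mu\ \ge\ \int\frac{\mathrm d\tilde\mu}{e_\omega^*\Sigma e_\omega}\ \longrightarrow\ \int\frac{\mathrm d\tilde\mu}{g},$$
because the Fejér means of $g$ converge uniformly.

Let $\bar{\mathsf H}=\lim\mathsf H_N/N$ and $J_n=\mathsf H_n-n\bar{\mathsf H}$. Combine (18), (19) and (20), divide by $k$, and let $k\to\infty$:
$$\frac{nd}2\,\varepsilon_{2nd}(-1/g)\le C\eta_n+J_{2n}-J_n.\tag{21}$$
The number $J_n$ is the mutual information between $Y''_{1:n}$ and $Y''_{\le0}$. Since $Y''$ is regenerative, Proposition 1 shows that $J_n$ is bounded. By (12), the right side of (21) is summable over the powers of two.

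Hence $-1/g\in\mathcal B$. Lemma 1 gives $g\in\mathcal B$, and so $f\in\mathcal B$. ∎

### D. Proof of Proposition 3

We write the Gaussian log-density as a sum of single-site terms and *nonnegative* terms attached to intervals. These terms are not quadratic. They define a random family of intervals, and the gaps in this family are the cuts.

By Lemmas 1 and 2, we have $u:=-1/f=c+\sum\phi_\alpha^2$ with (9) and (10).

**Step 1: one square.** Take $\phi,s,\ell$ as in (9), and let $z=\sum_j\hat\phi(j)x_j$. We claim that almost surely
$$z^2=\sum_iV_i(x)-\sum_jb_j|x_j|,\qquad\sum_i|I_i|\,\mathbb EV_i+\sum_jb_j\le C\ell s^2.\tag{22}$$
Here $b_j\ge0$, and each $V_i\ge0$ is a continuous function of the coordinates in a finite interval $I_i$ with $|I_i|\ge2$. We call the sum bounded in (22) the *cost*.

Let $z_k=\sum_{|j|\le2^k\ell}\hat\phi(j)x_j$ and $L_k=2ks(z_k-z_{k-1})$. Consider the Huber functions $K_k(t)=t^2-(|t|-ks)_+^2$. They increase with $k$, start from $K_0=0$, and $K_k$ is $2ks$-Lipschitz. Since $K_{k+1}(z_k)\to z^2$ almost surely, telescoping gives
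$$z^2=\sum_{k\ge0}\big[K_{k+1}(z_k)-K_k(z_k)\big]+\sum_{k\ge1}\big[K_k(z_k)-K_k(z_{k-1})+|L_k|\big]-\sum_{k\ge1}|L_k|.$$
Both brackets are nonnegative and involve at most $3\cdot2^k\ell$ consecutive sites.

As $f$ is bounded, $\operatorname{Var}z_k\le Cs^2$. So the first bracket has mean at most $\mathbb E(|z_k|-ks)_+^2\le Cs^2e^{-k^2/C}$. By (9), the coefficient vector of $L_k$ has Euclidean norm at most $Cks^22^{-3k/2}$, and the mean of the second bracket has a bound of the same form. The brackets therefore cost at most $C\ell s^2$ in total.

It remains to treat $-|L|$ for a linear form $L=\sum_{j\in I}a_jx_j$. Write $L_J$ for its part on $J\subset I$. Split $I$ recursively into two nearly equal halves, $J=J'\cup J''$, down to single sites. Then
$$-|L|=\sum_J\big(|L_{J'}|+|L_{J''}|-|L_J|\big)-\sum_j|a_j||x_j|,$$
and each term of the first sum is nonnegative.

The intervals split at depth $i$ have length at most $2^{1-i}|I|$. By Cauchy–Schwarz, their terms have total mean at most $C2^{i/2}\|a\|_2$. So the cost of $-|L|$ is at most $C|I|\,\|a\|_2$. For $L_k$ this is at most $C\ell s^2k2^{-k/2}$, which is summable in $k$. This proves (22).

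**Step 2: Gibbs form.** Let $e(x)=\frac12\big(cx_0^2+\sum_\alpha z_\alpha^2\big)$. Summing (22) over $\alpha$ and relabeling gives
$$e(x)=\tfrac c2x_0^2-\sum_jb_j|x_j|+\sum_iV_i(x),$$
with finite cost. Let $S$ be the shift, and put $v(y)=\frac c2y^2-|y|\sum_jb_j$. For an interval $I$ with $|I|\ge2$, define
$$\Phi_I(x)=\mathbf 1_{\{|I|=2\}}+\sum_{(i,t):\,I_i+t=I}V_i(S^tx).$$
This is a nonnegative, lower semicontinuous function of $x_I$, and
$$\sum_{I\ni0}\mathbb E\,\Phi_I<\infty.\tag{23}$$

We claim that, for a finite interval $\Lambda$, the density of $x_\Lambda$ given $x_{\Lambda^c}$ is proportional to $e^{W}$, where
$$W(x)=\sum_{t\in\Lambda}v(x_t)+\sum_{I\cap\Lambda\ne\emptyset}\Phi_I(x).$$
Obtain $x'$ by resampling $x_\Lambda$ from its conditional law. Both $x$ and $x'$ have the Gaussian law. By (10) and (23), the following sums converge absolutely almost surely and can be rearranged:
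$$W(x)-W(x')=\sum_t\big[e(S^tx)-e(S^tx')\big]=\frac12\sum_{j,t}\hat u(j-t)(x_j-x_j')(x_t+x_t').$$
The precision matrix of $x$ is $(-\hat u(j-t))_{j,t}$. So the right side is the logarithm of the ratio of the conditional densities at $x_\Lambda$ and $x'_\Lambda$. This proves the claim.

**Step 3: cuts.** Given $x$, declare each interval $I$ *open* with probability $1-e^{-\Phi_I(x)}$, independently of the others. Set $\xi_t=1$ if no open interval contains both $t$ and $t+1$. By (23),
$$\mathbb P(\xi_0=1\,|\,x)=\exp\Big(-\sum_{I\supset\{0,1\}}\Phi_I(x)\Big)>0\quad\text{a.s.}$$
The process $(x,\xi)$ is mixing, being a factor of the product of $x$ and an i.i.d. process.

Let $\Lambda=[1,N]$. The event $\xi_0=\xi_N=1$ says that every open interval meeting $\Lambda$ lies inside $\Lambda$. Condition on $x_{\Lambda^c}$ and on the states of the intervals disjoint from $\Lambda$. Let $\mathcal O$ be a family of subintervals of $\Lambda$. By Step 2, the joint density of $x_\Lambda$ and of the event that the open intervals meeting $\Lambda$ are exactly those of $\mathcal O$ is
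$$Z(x_{\Lambda^c})^{-1}\prod_{t\in\Lambda}e^{v(x_t)}\prod_{I\in\mathcal O}\big(e^{\Phi_I(x)}-1\big).\tag{24}$$
The outside enters only through the normalizing factor $Z$. Hence, given $\xi_0=\xi_N=1$, the inside and the outside of $\Lambda$ are independent.

Let $A$ be a bounded function of $(x_t,\xi_t)_{t\le0}$, and $B$ a bounded function of $(x_t,\xi_t)_{0<t\le k}$. For $N\ge k$ we get
$$\mathbb E[AB\xi_0\xi_N]\;\mathbb E[\xi_0\xi_N]=\mathbb E[A\xi_0\xi_N]\;\mathbb E[B\xi_0\xi_N].$$
Let $N\to\infty$. By mixing, $A$ and $B$ are uncorrelated given $\xi_0=1$. Thus $x$ is regenerative.

**Step 4: countably many states.** The density $w$ of a cycle of length $N$ is proportional to the sum of (24) over the families $\mathcal O$ that leave no cut in $[1,N-1]$. It is lower semicontinuous. The family of all pairs $\{t,t+1\}$ shows that $w\ge\gamma$, where $\gamma(y)=c_1e^{-c_2|y|^2}$ for some $c_1,c_2>0$.

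Any integrable $w$ with these two properties is a countable positive combination of isotropic Gaussian densities. To see this, take a continuous, compactly supported $w_0$ with $0\le w_0\le w/4$ and $\int w_0\ge\frac15\int w$. Convolve it with a narrow isotropic Gaussian, and discretize the convolution while preserving its mass. The result approximates $w_0$ as closely as we wish in the norm $\sup|\cdot|/\gamma$. We thus obtain a finite combination $w_1\le w_0+\gamma/4\le w/2$, of mass at least $\frac15\int w$.

The remainder $w-w_1$ is again lower semicontinuous and bounded below by a Gaussian function. Iterating exhausts the mass of $w$.

A cycle can therefore be generated in two stages. First draw its length $N$ and a mixture label $j$. Then draw $N$ independent Gaussian variables whose means and variances depend on $(N,j)$.

Take as latent state the triple $(N,j,i)$, where $1\le i\le N$ is the position in the cycle. The chain moves from $(N,j,i)$ to $(N,j,i+1)$ when $i<N$, and from $(N,j,N)$ to a freshly drawn $(N',j',1)$. It is irreducible, and it is positive recurrent because the mean cycle length is finite. Its stationary output has the same cycle law as $x$, hence the law of $x$. ∎
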